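# A SHORT PROOF OF CERTIFIED UNLEARNING FOR DISTILLATION WITH A BLACK-BOX TEACHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the certified unlearning guarantee of Anonymous (2026) for a student distilled from a teacher that cannot be retrained. Its main theorem bounds how far a smooth non-convex student moves when the teacher's predictions change. We give a short, self-contained proof of this theorem and of the end-to-end certificate built on it. Subtracting the two distillation objectives removes the softmax before any derivative is taken. One perturbation lemma then handles both the student and the teacher, and one event of positive probability yields both terms of the teacher's stability bound. Under the same assumptions, the argument lowers the sensitivity constant from $2$ to $\sqrt2$, which is the best universal constant. The same certificate therefore holds with half the noise variance.

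## 1 INTRODUCTION

Certified unlearning requires that a model released after a deletion be statistically close to one trained without the deleted samples (Guo et al., 2020). Distillation (Hinton et al., 2015) makes this harder. Even if the student is retrained on the remaining data, its soft labels come from a teacher that has seen the deleted samples.

Anonymous (2026), which we call the *source*, treats the case where the teacher can only be queried. Its mechanism, CKDU, distills again from the old teacher and adds Gaussian noise. Its main result, Thm. 5.1, bounds the student's displacement by the change in the teacher's predictions. Its Thms. 5.3–5.5 bound that change and derive the certificate.

We prove the whole chain without using any of the source's results. The original proof is elementary, but several of its calculations can be avoided altogether. Our contributions are the following.

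- We prove the main theorem without computing the gradient of the distillation loss. Only the difference of two losses matters, and this difference is affine in the logits.
- We replace three separately derived trajectory recursions by one lemma with a one-line proof.
- We replace two conditional failure-probability calculations, and the inversion of a tail bound, by a direct estimate of one quantile.
- We obtain the constant $\sqrt2$ in place of $2$ and show that it is attained.

## 2 RELATED WORKS

Trajectory comparison for SGD follows Hardt et al. (2016), whose analysis includes both the growth recursion and an initial period in which no differing sample is drawn. Lei & Ying (2020) and Bassily et al. (2020) obtain high-probability stability from Chernoff bounds on the sampling indicators. In unlearning, Mu & Klabjan (2025) treat convex and non-convex SGD alike as disturbed gradient systems, and turn bounds on coupled runs into certificates. Our Lemma B.1 is the classical discrete Grönwall inequality behind such arguments. Reading a Chernoff bound as a bound on a quantile is the idea behind entropic value-at-risk (Ahmadi-Javid, 2012).

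For distillation, Safaryan et al. (2023) use the linearity of cross-entropy in its target and isolate the teacher's contribution to the gradient. The factor $\sqrt2$ is familiar as the Lipschitz constant of cross-entropy in the logits (Gonon et al., 2023, App. G). It also appears with a logit-Jacobian bound in Piskorz et al. (2026), who vary the rollout policy rather than the teacher.

The noise calibration formula is due to Balle & Wang (2018, Thm. 8). We rederive it with threshold tests, in the spirit of Dong et al. (2022). The setting, the coupling and the hyperbolic-tangent conversion to total variation are taken from the source, which credits the last to Kairouz et al. (2015). To our knowledge, the source contains the only previous proof of the theorems considered here.

## 3 PROBLEM FORMULATION

Let $\mathcal D$ consist of $n$ examples in $\mathcal X\times\{1,\dots,K\}$. Fix a forget set $\mathcal D_u$ of size $m<n$ and put $\mathcal D_r=\mathcal D\setminus\mathcal D_u$. We write $\widehat{\mathbb E}$ for the average over $(x,y)\in\mathcal D_r$, and $\|\cdot\|$ for the Euclidean norm and its operator norm.

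The teacher $f_\phi$ outputs a probability vector and has loss $\ell(\phi;(x,y))=-\log f_\phi(x)_y$. The original and retrained teachers are obtained from
$$\phi_{t+1}=\phi_t-\alpha_t\nabla\ell(\phi_t;Z_t),\qquad \phi'_{t+1}=\phi'_t-\alpha_t\nabla\ell(\phi'_t;Z'_t),\qquad t=1,\dots,T,$$
where the $Z_t$ are i.i.d. uniform on $\mathcal D$ and the $Z'_t$ are i.i.d. uniform on $\mathcal D_r$. Their predictors are $p_1=f_{\phi_{T+1}}$ and $p_0=f_{\phi'_{T+1}}$.

The student is $g_w(x)=\operatorname{softmax}(s_w(x))$ with $w\in\mathbb R^{d_S}$. Given a teacher $p$, it takes gradient steps of sizes $\eta_0,\dots,\eta_{T_S-1}$ on
$$\mathcal L(w;p)=\widehat{\mathbb E}\big[-(1-\lambda)\log g_w(x)_y+\lambda D_{\rm KL}(p(x)\,\|\,g_w(x))\big],\qquad\lambda\in[0,1].\tag{1}$$
Denote its output by $\widehat w_r$ for $p=p_1$ and by $w_r^*$ for $p=p_0$. Initializations are fixed, or drawn independently of the data and the sampling.

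**Definition 3.1** (Certified unlearning, with the source's reference). Let $\xi,\xi'\sim\mathcal N(0,\sigma^2I)$ be independent of training. The release $U=\widehat w_r+\xi$ is $(\varepsilon,\delta)$-certified against the retraining reference $V=w_r^*+\xi'$ if, for all measurable $\mathcal S$,
$$\mathbb P(U\in\mathcal S)\le e^\varepsilon\mathbb P(V\in\mathcal S)+\delta\quad\text{and}\quad\mathbb P(V\in\mathcal S)\le e^\varepsilon\mathbb P(U\in\mathcal S)+\delta.$$

The results below hold for every forget set, and the prescribed $\sigma$ depends on that set only through $m$.

## 4 METHODOLOGY

The mechanism is CKDU: compute $\widehat w_r$ from teacher queries and release $\widehat w_r+\xi$. We use the source's regularity conditions, with the conventions listed in App. A.

**Assumption 4.1** (Teacher side). For every $z\in\mathcal X\times\{1,\dots,K\}$, the loss $\ell(\cdot;z)$ is $L$-Lipschitz and $\beta$-smooth.

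**Assumption 4.2** (Student side). The objective $\mathcal L(\cdot;p_0)$ is $\beta_S$-smooth. The Jacobian $J_w(x)$ of $w\mapsto s_w(x)$ has norm at most $B_J$ for all $w$ and all retained $x$.

**Coupling the two pipelines.** Def. 3.1 involves only the separate laws of $U$ and $V$, so we may choose their joint law. As in the source's App. C, the teachers share an initialization, and so do the students. We set $Z'_t=Z_t$ if $Z_t\in\mathcal D_r$, and otherwise draw $Z'_t$ afresh, uniformly from $\mathcal D_r$. Conditional on either case, $Z'_t$ is uniform on $\mathcal D_r$, and different steps are independent. Hence both pipelines have the correct laws.

Thms. 5.3 and 5.4 refer to this coupling, both here and in the source.

## 5 THEORETICAL PRINCIPLES

We number the statements as in the source. Each implies its counterpart there, since $\sqrt2\le2$. Write $D_{\rm TV}(a,b)=\frac12\|a-b\|_1$ and
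$$\Delta=\|\widehat w_r-w_r^*\|,\qquad \widehat D_{\rm TV}=\widehat{\mathbb E}\,D_{\rm TV}(p_1(x),p_0(x)),\qquad G(c)=\sum_{t=0}^{T_S-1}\eta_t\prod_{k=t+1}^{T_S-1}(1+c\eta_k).$$
The source's $G_{T_S}$ and $\widetilde G_{T_S}$ are $G(\beta_S)$ and $G(-\mu)$.

**Theorem 5.1** (Student sensitivity). *Let $p_0,p_1$ be any two teacher predictors, and let the two students start at the same point. Under Assumption 4.2,*
$$\Delta\le\sqrt2\,\lambda B_J\,G(\beta_S)\,\widehat D_{\rm TV}.$$

*Proof.* See App. B.2. □

App. B.4 gives a case of equality. Curvature improves the amplification factor.

**Corollary 5.2** (Strongly convex student). *If also $\mathcal L(\cdot;p_0)$ is $\mu$-strongly convex and $0<\eta_t\le1/\beta_S$, then $G(\beta_S)$ may be replaced by $G(-\mu)$. For a constant step $\eta$,*
$$G(-\mu)=\frac{1-(1-\eta\mu)^{T_S}}{\mu}\le\frac1\mu.$$

*Proof.* See App. B.3. □

For the teacher, fix $\gamma\in(0,1)$ and put
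$$a_t=2L^2\alpha_t\prod_{k=t+1}^T(1+\alpha_k\beta),\qquad q_j=1-\Big(1-\frac mn\Big)^j,\qquad M_j(\theta)=\prod_{t=j+1}^T\Big(1-\frac mn+\frac mn e^{\theta a_t}\Big).$$
In this notation, the source's stability constant is
$$\varepsilon_{\rm stab}=\min_{\substack{0\le j\le T\\ q_j<\gamma}}\ \min\left\{\sum_{t=j+1}^T2L^2\alpha_t,\ \ \inf_{\theta>0}\frac1\theta\log\frac{(1-q_j)M_j(\theta)}{\gamma-q_j}\right\}.\tag{2}$$

**Theorem 5.3** (Teacher discrepancy). *Under Assumption 4.1, with probability at least $1-\gamma$,*
$$\widehat D_{\rm TV}\le\varepsilon_{\rm TV}:=\tanh(\varepsilon_{\rm stab}/2).$$
*If $\alpha_t\le c_{\rm lr}/t$ for all $t$, then $a_t\le(2c_{\rm lr}L^2/t)(T/t)^{\beta c_{\rm lr}}$.*

*Proof.* See App. C. □

**Theorem 5.4** (End-to-end sensitivity). *Under Assumptions 4.1 and 4.2, with probability at least $1-\gamma$,*
$$\Delta\le\overline\Delta:=\sqrt2\,\lambda B_J\,G(\beta_S)\,\varepsilon_{\rm TV}.$$
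*Under the hypotheses of Cor. 5.2, $G(\beta_S)$ may be replaced by $G(-\mu)$.*

*Proof.* Thm. 5.1 and Cor. 5.2 hold for every realization of the teachers. Substitute Thm. 5.3. □

**Theorem 5.5** (Certificate). *Let $\varepsilon,\delta\ge0$, and let $\overline\Delta>0$ be any constant with $\mathbb P(\Delta>\overline\Delta)\le\gamma$. Write $\Phi$ for the standard normal distribution function. The release is $(\varepsilon,\delta+\gamma)$-certified whenever $\sigma>0$ satisfies*
$$\Phi\Big(\frac{\overline\Delta}{2\sigma}-\frac{\varepsilon\sigma}{\overline\Delta}\Big)-e^\varepsilon\,\Phi\Big(-\frac{\overline\Delta}{2\sigma}-\frac{\varepsilon\sigma}{\overline\Delta}\Big)\le\delta.\tag{3}$$
*If the hypothesis holds with $\overline\Delta=0$, any $\sigma>0$ suffices.*

*Proof.* See App. D. □

Condition (3) involves $\overline\Delta$ and $\sigma$ only through their ratio. Dividing the source's $\overline\Delta$ by $\sqrt2$ thus halves the prescribed variance.

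## 6 COMPARISON OF THE PROOFS

Table 1 lists the steps that are removed. The coupling, the Grönwall principle, the exponential moment and the conversion to total variation are common to both proofs.

Table 1: The two arguments. Equation numbers in the middle column are the source's.

| Step | Source | This paper |
|---|---|---|
| Dependence on the teacher | Differentiates the softmax, KL and label terms, assembles the gradient, then subtracts (30–41) | Subtracts first, so none of these derivatives is needed |
| Propagation | Three recursions, the teacher's obtained by merging two different estimates (47–66, 80–91) | One lemma, with each error evaluated at a single point |
| Teacher tail | Two conditional failure bounds, a split of the failure budget and a Chernoff inversion (94–111) | One event and one expectation |
| Infimum over $\theta$ | Substituted into the tail bound, which needs a limit if it is not attained (100–101) | Every candidate bounds the same number |
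| Gaussian release | Cites the analytic Gaussian mechanism | Proved directly |

## 7 CONCLUSION

In both stages of distillation, deletion adds a term with bounded gradient to a smooth objective. For the teacher, the term vanishes unless a forgotten sample is drawn. For the student, it is affine in the logits. These two facts, one perturbation lemma and one quantile estimate give the end-to-end sensitivity bound with a smaller constant.

## LIMITATIONS STATEMENT

We retain the source's global regularity assumptions and its noisy retraining reference. The factor $G(\beta_S)$ can still grow exponentially with training time. Optimality is claimed only for the universal constant in Thm. 5.1, and not for the end-to-end bound. We report no experiments.

# APPENDIX

## A ASSUMPTIONS

We follow the conventions of the source's Apps. A and B.

- A function is *$b$-smooth* if its gradient is $b$-Lipschitz. By the triangle inequality, a gradient step of size $h\ge0$ on such a function is a $(1+hb)$-Lipschitz map.
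- The teacher loss is real-valued, so teacher probabilities are positive. Its Lipschitz condition includes $\|\nabla\ell\|\le L$.
- The bounds hold on parameter sets containing the iterates. The constants are deterministic and valid for every realization of $p_0$.
- Strong convexity is meant as in the source's condition (S3) and equation (62). The loss is twice differentiable, with $\mu I\preceq\nabla^2\mathcal L(\cdot;p_0)\preceq\beta_SI$ along segments between parameters.
- Step sizes are deterministic and nonnegative. We do not need them to be monotone.

## B DISTILLATION SENSITIVITY ANALYSIS

### B.1 A perturbation lemma

**Lemma B.1** (Discrete Grönwall). *Suppose $u_i=v_i$ and, for $t=i,\dots,N$,*
$$u_{t+1}=\Psi_t(u_t)+e_t,\qquad v_{t+1}=\Psi_t(v_t),$$
*where $\Psi_t$ is $\rho_t$-Lipschitz. Then*
$$\|u_{N+1}-v_{N+1}\|\le\sum_{t=i}^N\|e_t\|\prod_{k=t+1}^N\rho_k.$$

*Proof.* Iterate $\|u_{t+1}-v_{t+1}\|\le\rho_t\|u_t-v_t\|+\|e_t\|$. □

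### B.2 Proof of Theorem 5.1

Put $\nu(x)=p_1(x)-p_0(x)$. Its coordinates sum to zero, while $\log g_w(x)-s_w(x)$ is a multiple of the all-ones vector. Hence $\langle\nu,\log g_w\rangle=\langle\nu,s_w\rangle$, and (1) gives
$$H(w):=\mathcal L(w;p_1)-\mathcal L(w;p_0)=\text{const}-\lambda\,\widehat{\mathbb E}\langle\nu(x),s_w(x)\rangle.$$
The positive and negative parts of $\nu(x)$ each have mass $D_{\rm TV}(p_1(x),p_0(x))$, so $\|\nu(x)\|^2\le2D_{\rm TV}(p_1(x),p_0(x))^2$. Therefore
$$\|\nabla H(w)\|=\lambda\big\|\widehat{\mathbb E}\,J_w(x)^\top\nu(x)\big\|\le\sqrt2\,\lambda B_J\widehat D_{\rm TV}.$$
Let $u_t$ and $v_t$ be the student iterates under $p_1$ and $p_0$. Lemma B.1, with $\Psi_t=\mathrm{id}-\eta_t\nabla\mathcal L(\cdot;p_0)$, $\rho_t=1+\eta_t\beta_S$ and $e_t=-\eta_t\nabla H(u_t)$, gives the theorem. □

### B.3 Proof of Corollary 5.2

The derivative $I-\eta_t\nabla^2\mathcal L(\cdot;p_0)$ of $\Psi_t$ is symmetric, with spectrum in $[0,1-\eta_t\mu]$. By the mean value inequality, we may take $\rho_t=1-\eta_t\mu$ in App. B.2. For a constant step, $G(-\mu)$ is the geometric sum $\eta\sum_{k=0}^{T_S-1}(1-\eta\mu)^k$. □

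### B.4 A case of equality

Take $K=2$, one retained example, one student step, and $s_w=B_Jw$ on $\mathbb R^2$. Assumption 4.2 holds with $\beta_S=B_J^2/2$, and $G(\beta_S)=\eta_0$. Since $\nu=\pm(\widehat D_{\rm TV},-\widehat D_{\rm TV})$,
$$\Delta=\eta_0\lambda B_J\|\nu\|=\sqrt2\,\lambda B_J\,G(\beta_S)\,\widehat D_{\rm TV}.$$

## C PROOF OF THEOREM 5.3

Let $R=L\|\phi_{T+1}-\phi'_{T+1}\|$ and $X_t=\mathbf 1[Z_t\in\mathcal D_u]$. The $X_t$ are independent Bernoulli variables with mean $m/n$.

**Trajectories.** Apply Lemma B.1 to $u_t=\phi_t$ and $v_t=\phi'_t$, with $\Psi_t=\mathrm{id}-\alpha_t\nabla\ell(\cdot;Z'_t)$ and $\rho_t=1+\alpha_t\beta$. The error is $e_t=\alpha_t\big(\nabla\ell(\phi_t;Z'_t)-\nabla\ell(\phi_t;Z_t)\big)$, which has norm at most $2L\alpha_tX_t$. Thus
$$R\le\sum_{t=1}^Ta_tX_t.\tag{4}$$

**The quantile.** Let $\tau=\min\{s:\mathbb P(R\le s)\ge1-\gamma\}$, so that $\mathbb P(R>\tau)\le\gamma\le\mathbb P(R\ge\tau)$. We show that $\tau$ is at most every candidate in (2). Fix $j$ with $q_j<\gamma$. The event
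$$A=\{R\ge\tau\}\cap\{X_1=\dots=X_j=0\}$$
has probability at least $\gamma-q_j>0$.

On $A$, the runs agree through their first $j$ updates, and update $t$ moves each run by at most $L\alpha_t$. Since $A$ is nonempty, $\tau\le\sum_{t>j}2L^2\alpha_t$. Moreover, for every $\theta>0$, (4) and independence give
$$(\gamma-q_j)e^{\theta\tau}\le\mathbb E\big[\mathbf 1_Ae^{\theta R}\big]\le\mathbb E\Big[\prod_{t\le j}(1-X_t)\prod_{t>j}e^{\theta a_tX_t}\Big]=(1-q_j)M_j(\theta).$$
Taking logarithms bounds $\tau$ by the remaining candidates. Hence $\tau\le\varepsilon_{\rm stab}$, and $\mathbb P(R>\varepsilon_{\rm stab})\le\gamma$.

**Predictions.** For all $x$ and $y$, the Lipschitz condition gives $|\log p_1(x)_y-\log p_0(x)_y|\le R$. Positive numbers $a,b$ satisfy
$$|a-b|=(a+b)\tanh\big(\tfrac12|\log a-\log b|\big).$$
Apply this to $a=p_1(x)_y$ and $b=p_0(x)_y$, and sum over $y$. We get $D_{\rm TV}(p_1(x),p_0(x))\le\tanh(R/2)$ for every $x$, which proves the first claim.

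Finally, if $\alpha_k\le c_{\rm lr}/k$, then
$$\prod_{k=t+1}^T(1+\alpha_k\beta)\le\exp\Big(\beta c_{\rm lr}\sum_{k=t+1}^T\frac1k\Big)\le(T/t)^{\beta c_{\rm lr}},$$
which gives the bound on $a_t$. □

## D NOISE CALIBRATION (PROOF OF THEOREM 5.5)

Write $P_u=\mathcal N(u,\sigma^2I)$, and consider the gap $P_u(\mathcal S)-e^\varepsilon P_v(\mathcal S)$. It is nonpositive if $u=v$. Otherwise, put $b=\|u-v\|/\sigma$ and $z(w)=\langle w-v,u-v\rangle/(\sigma^2b)$. Then $z$ has law $\mathcal N(b,1)$ under $P_u$ and $\mathcal N(0,1)$ under $P_v$, and $dP_u/dP_v=e^{bz-b^2/2}$.

The gap is largest on the set where this ratio exceeds $e^\varepsilon$, namely $\{z>\varepsilon/b+b/2\}$. In particular, this set is optimal among the sets $\{z>c\}$. The largest gap is therefore
$$\Phi\Big(\frac b2-\frac\varepsilon b\Big)-e^\varepsilon\Phi\Big(-\frac b2-\frac\varepsilon b\Big)=\max_{c\in\mathbb R}\big\{\Phi(b-c)-e^\varepsilon\Phi(-c)\big\}.$$
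The right side is nondecreasing in $b$. By (3), the gap is at most $\delta$ whenever $\|u-v\|\le\overline\Delta$, and it is always at most $1$. Averaging over the coupled students gives
$$\mathbb P(U\in\mathcal S)-e^\varepsilon\mathbb P(V\in\mathcal S)=\mathbb E\big[P_{\widehat w_r}(\mathcal S)-e^\varepsilon P_{w_r^*}(\mathcal S)\big]\le\delta+\mathbb P(\Delta>\overline\Delta)\le\delta+\gamma.$$
Exchanging the two students gives the other inequality of Def. 3.1. When $\overline\Delta=0$, the case $u=v$ takes the place of (3). □
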